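\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\newcommand{\uv}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Online Optimization of Product-Form Networks\\ with an Unknown Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online gradient algorithm of Sanders, Borst and van Leeuwaarden, which tunes the parameters of a product-form network using measured state frequencies. They proved its convergence for reversible processes with finitely many states. In an open network the state space is infinite, and part of the parameter range may overload the system, so that there is no equilibrium to measure. We prove that the unmodified algorithm converges to a global optimum with probability one, from every initial state and every initial parameter, stable or not, provided that the gradient estimate penalizes congestion. Reversibility is not needed, and a Poincar\'e inequality is assumed only at each stable parameter separately. All step sizes $n^{-s}$ with $0<s\le1$ are allowed, and the observation periods may grow arbitrarily slowly. The result covers open Jackson networks and bandwidth sharing under balanced fairness.
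\end{abstract}

\section{Introduction}

Product-form distributions describe the equilibrium of many stochastic networks, including loss systems, queueing networks and bandwidth-sharing models \cite{Serfozo,BP}. The performance of such a network depends on parameters $r$, such as service speeds or offered loads, which an operator would like to choose so as to minimize a cost $u(r)$. The gradient of $u$ can often be expressed through the stationary distribution. That distribution may be expensive to compute or depend on unknown traffic characteristics, but it can be measured by watching the network.

Sanders, Borst and van Leeuwaarden \cite{SBL}, building on Jiang and Walrand \cite{JW}, turned this observation into an algorithm. It holds the parameters fixed during an observation period, substitutes the measured state frequencies into the gradient, and takes a truncated gradient step. Their main theorem gives almost sure convergence for reversible processes on a finite state space. It requires a convex objective, square-summable step sizes, and observation periods that grow sufficiently fast.

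Open networks raise a difficulty that is absent from that setting. The parameters for which an open network is stable depend on the traffic, which is unknown. The algorithm may therefore start at an unstable parameter, or be sent there by a single poor measurement. Mixing time bounds say nothing at such a parameter, and the backlog built up there distorts later measurements.

In this paper we show that the algorithm nevertheless stabilizes the network and finds the optimum with probability one. The only structural condition added on the gradient estimate is that its $i$-th component grows at least linearly with the $i$-th measured occupancy. This is automatic on a finite state space, and it cannot be omitted on an infinite one.

The proof exploits the fact that a product form remains an invariant measure when it is not summable. This lets us transfer a Poincar\'e inequality from the most lightly loaded parameter to all parameters, at the price of a weight that decays with the occupancies. The feedback keeps this weight from being small too often, and an exponential estimate then forces the algorithm back to the stable region. For that estimate we use Wu's $L^2$ bound for Feynman--Kac semigroups \cite{Wu}. Our accounting of parameter changes is modelled on the work relations for systems under feedback of Sagawa and Ueda \cite{SU}. The division of the proof into recurrence and capture follows \cite{SBL}, and capture is a lock-in estimate in the sense of Borkar \cite{Borkar}.

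The closest work is that of Comte, Jonckheere, Sanders and Senen-Cerda \cite{CJSS}, who analyze a policy-gradient method for exponential families on countable state spaces and allow unstable policies to exist. Their guarantee is local: the iterates must start near an optimum, and the error bound contains an escape probability that does not vanish with time. Our result is global and holds with probability one. It does not contain theirs, which covers other objectives and provides convergence rates.

The global results known to us for gradient methods in queues assume some form of uniform stability. Chen, Liu and Hong \cite{CLH} and Chen, Hong and Liu \cite{CHL} require every feasible parameter of a single queue to be stable, and convergence from an overloaded start is reported in \cite{CLH} as a numerical observation. Che, Dong and Tong \cite{CDT} assume a Lyapunov function common to all parameters. The methods in \cite{MGMS,WZY} fall back on a known stabilizing policy when queues are long. We also dispense with reversibility and square-summability, but relaxations of that kind are familiar from general stochastic approximation theory \cite{Benaim,LM}. The main new point is the treatment of unstable parameters.

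We state the assumptions and the theorem in \S\ref{sec:alg}, apply the theorem to open networks in \S\ref{sec:ex}, and prove it in \S\ref{sec:proof}. Three auxiliary lemmas are proved in the appendix.

\section{Algorithm description}
\label{sec:alg}

For a measure $\mu$ and a function $f$ we write $\mu(f)=\sum_x\mu(x)f(x)$. The Euclidean norm is $|\cdot|$, and inequalities between vectors hold component-wise. The letters $C$ and $c$ without subscript denote positive constants whose values may change.

\subsection{Gradient scheme}

Let $\Omega$ be a finite or countably infinite state space, and let $\cR\subset\mathbb{R}^d$ be a product of nondegenerate compact intervals. For each $r\in\cR$, let $Q_r$ be an irreducible generator on $\Omega$. We assume that the product form
\begin{align}
m_r(x)=\exp\bigl(r\cdot A(x)+b(x)\bigr)
\end{align}
satisfies the balance equations $m_rQ_r=0$. Here $A(x)\in[0,\infty)^d$, and one may think of $A_i(x)$ as the length of queue $i$. Any $A$ that is bounded below can be made nonnegative by adding a constant.

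The total mass $Z(r)=m_r(\Omega)$ may be infinite. We call
\begin{align}
\cS=\{r\in\cR: Z(r)<\infty\}
\end{align}
the stable region, and put $\pi_r=m_r/Z(r)$ for $r\in\cS$. Under the assumptions below, $\cS$ is convex and relatively open in $\cR$.

The aim is to minimize a continuously differentiable function $u:\cS\to\mathbb{R}$. Fix $\beta\ge1$ and let $w(x)=(1+|A(x)|)^\beta$. As in \cite{SBL}, we suppose that
\begin{align}
\nabla u(r)=g(\pi_r,r),\qquad r\in\cS. \label{eq:rep}
\end{align}
Here $g(\mu,r)$ is a measurable function, defined for all $r\in\cR$ and all probability vectors $\mu$ with $\mu(w)<\infty$. The exact gradient scheme replaces $r$ by $[r-a\nabla u(r)]^{\cR}$, where $a$ is a step size and $[\cdot]^{\cR}$ truncates each component to its interval.

\subsection{Online gradient algorithm}

Fix step sizes $a_n>0$ and update times $0=t_0<t_1<\cdots$, and write $T_n=t_n-t_{n-1}$. During period $n$, which is the interval $[t_{n-1},t_n)$, the parameter is $R(t)=R_{n-1}$ and the state $X(t)$ evolves with generator $Q_{R_{n-1}}$. At time $t_n$ the algorithm computes
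\begin{align}
\hat\Pi_n(x)=\frac1{T_n}\int_{t_{n-1}}^{t_n}\ind[X(t)=x]\,dt,
\qquad
R_n=\bigl[R_{n-1}-a_n\,g(\hat\Pi_n,R_{n-1})\bigr]^{\cR}. \label{eq:alg}
\end{align}
This is the algorithm of \cite{SBL}. The state is never reset, and no knowledge of $\cS$ is used.

\subsection{Main result}

For every $r\in\cR$, stable or not, define the Dirichlet form
\begin{align}
\cD_r(f)=\frac12\sum_{x\ne y}m_r(x)Q_r(x,y)\bigl(f(y)-f(x)\bigr)^2,\qquad f\in L^2(m_r).
\end{align}
Our assumptions on the network are the following.
\begin{itemize}
\item[(N1)] There are constants $q$ and $c_A$ such that $|Q_r(x,x)|\le q$ for all $r$ and $x$, and $|A(y)-A(x)|\le c_A$ whenever $Q_r(x,y)>0$.
\item[(N2)] For each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ such that $Q_{r'}(x,y)\le\e^{\varepsilon}Q_r(x,y)$ whenever $x\neq y$ and $|r-r'|\le\eta(\varepsilon)$.
\item[(N3)] The set $\cS$ is nonempty. For each $r\in\cS$ there is $\kappa(r)<\infty$ such that $\mathrm{Var}_{\pi_r}(f)\le\kappa(r)\cD_r(f)/Z(r)$ for all $f\in L^2(m_r)$.
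\end{itemize}
No uniformity of $\kappa(r)$ is required. Concerning the objective we assume:
\begin{itemize}
\item[(G1)] $|g(\mu,r)|\le c_g\,\mu(w)$ for a constant $c_g$. Moreover, $g(\mu,r)-g(\pi_r,r)\to0$ as $\sum_xw(x)|\mu(x)-\pi_r(x)|\to0$, uniformly for $r$ in compact subsets of $\cS$.
\item[(G2)] There are $c_1,c_2>0$ such that $g_i(\mu,r)\ge c_1\mu(A_i)-c_2$ for all $i$, $\mu$ and $r$.
\item[(G3)] Every $r\in\cS$ with $r=[r-\nabla u(r)]^{\cR}$ minimizes $u$.
\end{itemize}
Condition (G3) holds in particular when $u$ is convex. Finally, we use three conditions on the schedule.
\begin{itemize}
\item[(S1)] $\sum_na_n=\infty$, and $\sum_na_n^p<\infty$ for some $p\ge2$.
\item[(S2)] $\sum_na_n\ind[T_n\le L]<\infty$ for every $L<\infty$.
\item[(S3)] $T_n\to\infty$, and $T_n/a_n$ is nondecreasing.
\end{itemize}

\begin{theorem}
\label{thm:main}
Assume \textnormal{(N1)--(N3)}, \textnormal{(G1)--(G3)}, \textnormal{(S1)} and \textnormal{(S2)}. If $\Omega$ is infinite, assume \textnormal{(S3)} as well. Then the set $\cM$ of minimizers of $u$ is nonempty, and the following holds for every $X(0)\in\Omega$ and every $R_0\in\cR$. With probability one, $R_n\in\cS$ for all large $n$ and $\operatorname{dist}(R_n,\cM)\to0$. If $\cM=\{\ropt\}$, then in addition the law of $X(t)$ converges to $\pi_{\ropt}$ in total variation.
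\end{theorem}

The schedule conditions hold for $a_n=n^{-s}$ with any $0<s\le1$, combined with any nondecreasing $T_n\to\infty$.

To compare with \cite[Theorem 1]{SBL}, take a finite product-form process whose rates are continuous in $r$ and whose set of possible transitions does not depend on $r$. (The dependence of the rates on $r$ is left unspecified in \cite{SBL}, but the proof there uses one Poincar\'e constant for all $r$.) Then $\cS=\cR$ and (N1)--(N3) hold. The Lipschitz, boundedness and convexity assumptions of \cite{SBL} give (G1)--(G3). Their schedule satisfies (S1) with $p=2$, together with $\sum_na_ne_n<\infty$ and $\sum_na_n\exp(-ce_n^2T_n)<\infty$ for an auxiliary sequence $e_n$. Separating the cases $e_n\ge T_n^{-1/2}$ and $e_n<T_n^{-1/2}$ gives $\sum_na_n\min\{1,T_n^{-1/2}\}<\infty$, which implies (S2). Their theorem is thus recovered.

Condition (G2) can be arranged whenever $\partial_iu(r)\ge c_1\pi_r(A_i)-c_2$ on $\cS$, since replacing $g_i$ by $\max\{g_i,c_1\mu(A_i)-c_2\}$ then preserves \eqref{eq:rep} and (G1).

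The theorem is false without (G2). Consider the $M/M/1$ queue with arrival rate $1$, service rate $\e^{-r}$, $A(x)=x$ and $\cR=[-1,1]$, and let $u(r)=-\ln(1-\e^r)-r$. The function $g(\mu,r)=\mu(\{0\})\mu(A)(1+\mu(A))-1$ satisfies \eqref{eq:rep}, and all other assumptions on the network and the objective hold. Start with $R_0>0$ and $X(0)=1$. As long as the queue has not emptied, the estimate equals $-1$ and the service rate cannot increase. The queue then dominates a transient $M/M/1$ queue, so with positive probability $R_n$ never enters $\cS$.

\section{Example applications}
\label{sec:ex}

Both applications concern open Whittle networks \cite{Serfozo} on $\Omega=\{0,1,\dots\}^d$. Customers arrive at queue $j$ at rate $\nu_j$. After service at queue $i$ they move to queue $j$ with probability $p_{ij}$, or leave with probability $p_{i0}$. Every queue can be reached from outside and every customer eventually leaves, so the traffic equations $\lambda_j=\nu_j+\sum_{i=1}^d\lambda_ip_{ij}$ have a positive solution. Queue $i$ completes services at rate $\e^{-r_i}\Phi(x-\uv_i)/\Phi(x)$, where $\uv_i$ is the $i$-th unit vector, $\Phi>0$ on $\Omega$ and $\Phi=0$ elsewhere. The product form is
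\begin{align}
m_r(x)=\Phi(x)\prod_{i=1}^d\rho_i^{x_i},\qquad\rho_i=\lambda_i\e^{r_i},
\end{align}
so that $A(x)=x$.

A \emph{Jackson network} with $s_i<\infty$ servers at queue $i$ has $\Phi(x)=\prod_i\prod_{k=1}^{x_i}1/\min\{k,s_i\}$. Under \emph{balanced fairness} \cite{BP}, link $l$ has capacity $C_l$ and is shared by a set $J_l$ of classes, every class uses at least one of finitely many links, $\Phi(0)=1$, and
\begin{align}
\Phi(x)=\max_l\frac1{C_l}\sum_{i\in J_l}\Phi(x-\uv_i),\qquad x\ne0. \label{eq:bf}
\end{align}
The next lemma is proved in Appendix~\ref{app:whittle}. Spectral gaps of Jackson networks are known; see \cite{LS}.

\begin{lemma}
\label{lem:whittle}
For Jackson networks, $\cS=\{r\in\cR:\max_i\rho_i/s_i<1\}$. Under balanced fairness, $\cS=\{r\in\cR:\max_l\sum_{i\in J_l}\rho_i/C_l<1\}$. In both cases $m_rQ_r=0$ for all $r\in\cR$, and \textnormal{(N1)--(N3)} hold as soon as $\cS$ is nonempty.
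\end{lemma}

\subsection{Optimizing congestion against capacity cost}

In a Jackson network of single servers, the mean queue lengths are $L_i(r)=\rho_i/(1-\rho_i)$. Let $u(r)=\sum_ih_iL_i(r)+\mathrm{cost}(r)$, with holding costs $h_i>0$ and a capacity cost that is convex and continuously differentiable on $\cR$. Then $u$ is strictly convex. Since $\partial_iL_i=L_i(1+L_i)$, we may take
\begin{align}
g_i(\mu,r)=h_i\,\mu(A_i)\bigl(1+\mu(A_i)\bigr)+\partial_i\mathrm{cost}(r).
\end{align}
Conditions (G1)--(G3) hold with $\beta=2$. By Theorem~\ref{thm:main}, the service rates converge to their optimal values whenever $\cR$ contains at least one stable point. For a separable cost, each server uses only its own average queue length, and needs neither the arrival rates nor the routing matrix.

\subsection{Log-likelihood and target occupancies}

For a target $\gamma\in\mathbb{R}^d$, the log-likelihood objective is $u(r)=\ln Z(r)-\gamma\cdot r$, with $g(\mu,r)=\mu(A)-\gamma$. Conditions (G1)--(G3) hold with $\beta=1$. The Hessian of $u$ is the covariance matrix of $A$, so we obtain the following extension of \cite[Theorem 2]{SBL}.

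\begin{theorem}
Assume \textnormal{(N1)--(N3)}, \textnormal{(S1)} and \textnormal{(S3)}, and that no nontrivial linear combination of $A_1,\dots,A_d$ is constant. If $\pi_{\ropt}(A)=\gamma$ for some $\ropt\in\cS$, then the iterates
\begin{align}
R_n=\bigl[R_{n-1}-a_n\bigl(\hat\Pi_n(A)-\gamma\bigr)\bigr]^{\cR}
\end{align}
converge to $\ropt$ with probability one, from every initial condition.
\end{theorem}

Under balanced fairness, $\e^{r_i}$ is the mean size of a class-$i$ flow. Each class can thus reach its target number of ongoing flows by adapting its own flow size, without knowing which links are overloaded.

\section{Convergence proof}
\label{sec:proof}

In \S\ref{sec:cond} we reduce Theorem~\ref{thm:main} to a recurrence property and a capture property. We verify both in \S\ref{sec:eval}.

\subsection{Conditions for convergence}
\label{sec:cond}

After translating $r$ and changing $b$, we may assume that $\cR=\prod_i[0,\ell_i]$. Put $\ell=\sum_i\ell_i$ and fix a state $o\in\Omega$. Repeated use of (N2) gives a constant $c_Q\ge1$ with
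\begin{align}
Q_{r'}(x,y)\le c_QQ_r(x,y)\qquad\text{for all }x\ne y\text{ and }r,r'\in\cR. \label{eq:cQ}
\end{align}
Conditions (S1) and (S2) imply $a_n\to0$ and $\limsup_nT_n=\infty$, so $t_n\to\infty$.

We construct $X$ by uniformization. At each epoch of a Poisson process of rate $q$, it moves according to $I+Q_r/q$, where $r$ is the current parameter. Let $\Lambda(s,t]$ count the epochs in $(s,t]$, and let $\cF_t$ be the history up to time $t$. A Poisson variable $\Lambda$ with mean $\lambda$ satisfies
\begin{align}
\EE[2^{\Lambda-2\lambda}]=(\e/4)^{\lambda}\le1. \label{eq:poisson}
\end{align}
The number of jumps is dominated by a Poisson variable, and the jump probabilities are dominated by $c_QQ_0/q$. This gives the following confinement property.
\begin{itemize}
\item[(C)] For all $L,\delta>0$ there is a finite $F\subset\Omega$ such that, after any stopping time at which $X=o$, the conditional probability of leaving $F$ within time $L$ is at most $\delta$.
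\end{itemize}

We write $\PP^r_x$ and $\EE^r_x$ for the process with fixed parameter $r$, started in $x$. The next two lemmas are proved in Appendices~\ref{app:stable} and~\ref{app:fk}.

\begin{lemma}
\label{lem:stable}
The set $\cS$ is convex, relatively open and contains $0$. The function $Z$ is nondecreasing and is continuously differentiable on $\cS$, with $\nabla\ln Z(r)=\pi_r(A)$. The sets $K_z=\{r\in\cR:Z(r)\le z\}$ are compact and convex. For every compact $K\subset\cS$ there is $h>0$ such that, for all $r\in K$,
\begin{align}
h\,m_r(f^2)&\le\cD_r(f)+m_r(o)f(o)^2,\qquad f\in L^2(m_r), \label{eq:hardy}\\
\bigl|\PP^r_x[X(t)=y]-\pi_r(y)\bigr|&\le\e^{-ht}\pi_r(x)^{-1/2}. \label{eq:mix}
\end{align}
Moreover, if $\hat\Pi$ is the empirical distribution over $[0,T]$, then for all $x\in\Omega$ and $\delta>0$,
\begin{align}
\lim_{T\to\infty}\ \sup_{r\in K}\PP^r_x\bigl[|g(\hat\Pi,r)-\nabla u(r)|>\delta\bigr]=0. \label{eq:consistent}
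\end{align}
\end{lemma}

\begin{lemma}
\label{lem:fk}
\textnormal{(i)} Let $r\in\cR$, and let $V$ be a bounded function with $m_r(Vf^2)\le\cD_r(f)$ for all $f\in L^2(m_r)$. Then the map sending $f$ to $x\mapsto\EE^r_x[\exp(\int_0^tV(X(s))\,ds)f(X(t))]$ is a contraction of $L^2(m_r)$.

\textnormal{(ii)} Let $\sigma$ be a stopping time and $r$ an $\cF_\sigma$-measurable parameter. Let $\Gamma\ge0$ be a function of the path of $X$ on $[\sigma,\sigma+t]$, and let $B$ be the event that $|R(s)-r|\le\eta(\varepsilon)$ for $\sigma\le s<\sigma+t$. Then, on $\{\sigma<\infty\}$,
\begin{align}
\EE\bigl[\Gamma\,\e^{-\varepsilon(\Lambda(\sigma,\sigma+t]+qt)}\ind_B\bigm|\cF_\sigma\bigr]\le\EE^r_{X(\sigma)}[\Gamma].
\end{align}
\end{lemma}

We record two consequences of Lemma~\ref{lem:stable}. First, $K_z$ has positive distance from $\cR\setminus K_{z+1}$. Second, integrating (G2) along the segment from $0$ to $r\in\cS$ gives
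\begin{align}
u(r)-u(0)\ge c_1\bigl(\ln Z(r)-\ln Z(0)\bigr)-c_2\ell. \label{eq:barrier}
\end{align}
Every sublevel set of $u$ is therefore a closed subset of some $K_z$. In particular, $\cM$ is nonempty.

\subsubsection{Recurrence}

The first property concerns the state and the parameter jointly.

\begin{lemma}
\label{lem:rec}
There is a compact set $K^*\subset\cS$ such that, with probability one, $X(t_n)=o$ and $R_n\in K^*$ for infinitely many $n$.
\end{lemma}

\subsubsection{Capture}

The second property says that a late visit of this kind is likely to be followed by convergence. Let $\alpha(t)=t-\sup\{s\le t:X(s)=o\}$ be the time elapsed since $X$ was last in $o$.

\begin{lemma}
\label{lem:cap}
For every compact $K^*\subset\cS$ there are a compact $K\subset\cS$, constants $C,c>0$ and numbers $\delta_N\to0$ with the following property. On $\{X(t_N)=o,\ R_N\in K^*\}$ there is an event $\cC_N$ with $\PP[\cC_N\mid\cF_{t_N}]\ge1-\delta_N$, on which $R_n\in K$ for all $n\ge N$ and $u(R_n)\to\min u$. Furthermore, $\PP[\cC_N,\ \alpha(t)\ge j\mid\cF_{t_N}]\le C\e^{-cj}$ for all $t\ge t_N$ and $j\ge0$.
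\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cap} at the first index $N\ge N_0$ supplied by Lemma~\ref{lem:rec}, and let $N_0\to\infty$. It follows that, with probability one, $R_n$ eventually stays in $K$ and $u(R_n)\to\min u$. By compactness, $\operatorname{dist}(R_n,\cM)\to0$.

The same argument gives $\limsup_t\PP[\alpha(t)\ge j]\le C\e^{-cj}$. Applying (C) at the first visit to $o$ after time $t-j$, we find for each $\delta>0$ a finite $F$ with $\limsup_t\PP[X(t)\notin F]\le\delta$. If $\cM=\{\ropt\}$, then Lemma~\ref{lem:fk}(ii) yields
\begin{align*}
\PP[X(t+L)=y]\le{}&\e^{\varepsilon(M+qL)}\Bigl(\max_{x\in F}\PP_x^{\ropt}[X(L)=y]+\PP[X(t)\notin F]\Bigr)\\
&+\PP[\Lambda(0,L]>M]+\PP\Bigl[\sup_{s\ge t}|R(s)-\ropt|>\eta(\varepsilon)\Bigr].
\end{align*}
Let $t\to\infty$, $\varepsilon\to0$, $M\to\infty$, $L\to\infty$ and $\delta\to0$, in this order. By \eqref{eq:mix}, $\limsup_t\PP[X(t)=y]\le\pi_{\ropt}(y)$ for every $y$. Together with the tightness just shown, this gives convergence in total variation.
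\end{proof}

\subsection{Evaluating the conditions}
\label{sec:eval}

We prove Lemma~\ref{lem:rec} first. The remaining three parts prove Lemma~\ref{lem:cap}.

\subsubsection{Unstable parameters}

If $\Omega$ is finite, take $K^*=\cR$. By \eqref{eq:mix} and $\limsup_nT_n=\infty$, we have $\PP[X(t_n)=o\mid\cF_{t_{n-1}}]\ge\frac12\min_r\pi_r(o)$ for infinitely many $n$. Lemma~\ref{lem:rec} then follows from the conditional Borel--Cantelli lemma.

For the rest of this part we assume (S3). The following inequality is valid on all of $\cR$.

\begin{lemma}
\label{lem:key}
For every $\delta>0$ there are $\theta>0$ and a compact $K\subset\cS$ such that
\begin{align}
V_r(x)=\theta\bigl(\e^{-r\cdot A(x)}-\delta\bigr)-\ind[r\in K,\ x=o]
\end{align}
satisfies $m_r(V_rf^2)\le\cD_r(f)$ for all $r\in\cR$ and $f\in L^2(m_r)$.
\end{lemma}

\begin{proof}
We have $m_0=\e^{-r\cdot A}m_r\le m_r$, and hence $\cD_0\le c_Q\cD_r$ by \eqref{eq:cQ}. Inequality \eqref{eq:hardy} at the parameter $0$ thus gives $\bar h>0$ with
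\begin{align}
\bar h\,m_r(\e^{-r\cdot A}f^2)\le\cD_r(f)+m_r(o)f(o)^2\qquad\text{for all }r\in\cR. \label{eq:weighted}
\end{align}
Let $M=\max_rm_r(o)$ and $z=2M/(\delta\bar h)$. As $F$ runs through the finite subsets of $\Omega$, the open sets $\{r:m_r(F)>z\}$ increase and cover the compact set $\cR\setminus\cS$. Hence, for some finite $F$, the compact set $K=\{r:m_r(F)\le z\}$ lies in $\cS$. For $r\in K$, the claim follows from \eqref{eq:weighted} whenever $\theta\le\bar h$.

Joining each $x\in F$ to $o$ by a path of possible transitions, we find a constant $C_F$ with $2(f(x)-f(o))^2\le C_F\cD_r(f)$ for all $x\in F$ and $r\in\cR$. So $f(o)^2\le2f(x)^2+C_F\cD_r(f)$. For $r\notin K$, average this over $x\in F$ with weights $m_r(x)/m_r(F)$, and use $m_r(F)>z$, to obtain
\begin{align*}
m_r(o)f(o)^2\le\delta\bar h\,m_r(f^2)+MC_F\cD_r(f).
\end{align*}
Substitution in \eqref{eq:weighted} proves the claim with $\theta=\bar h/(1+MC_F)$.
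\end{proof}

We now fix constants. Put
\begin{align*}
c_3=1+dc_2,\qquad H_0=2c_3/c_1,\qquad\vartheta=\e^{-\ell H_0}.
\end{align*}
Take $\theta$, $K$ and $V_r$ from Lemma~\ref{lem:key} with $\delta=\vartheta/4$, and let $\varepsilon=\theta\vartheta/(16q)$. Choose $\Delta>0$ so small that $\Delta\sqrt d\le\eta(\varepsilon)$ and $K'=\{r\in\cR:\operatorname{dist}(r,K)\le\Delta\sqrt d\}$ lies in $\cS$. Let $\bar R_n$ be $R_n$ rounded down to the finite grid $\cG=\cR\cap\Delta\mathbb{Z}^d$, and define
\begin{align*}
W_k&=\bar R_{k-1}\cdot\bigl(A(X(t_k))-A(X(t_{k-1}))\bigr),\qquad\Lambda_k=\Lambda(t_{k-1},t_k],\\
Y_k&=\int_{t_{k-1}}^{t_k}V_{\bar R_{k-1}}(X(t))\,dt-\tfrac12W_k-\varepsilon(\Lambda_k+qT_k).
\end{align*}
We will show that $\sum_{k\le n}Y_k$ cannot grow linearly in $t_n$, but that it would do so along a subsequence if recurrence failed.

\emph{Step 1: an upper bound.} For $r\in\cG$ define
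\begin{align*}
(U_{r,T}f)(x)=\e^{r\cdot A(x)/2}\,\EE^r_x\Bigl[\exp\Bigl(\int_0^TV_r(X(t))\,dt\Bigr)\e^{-r\cdot A(X(T))/2}f(X(T))\Bigr].
\end{align*}
Multiplication by $\e^{-r\cdot A/2}$ is an isometry from $L^2(m_0)$ onto $L^2(m_r)$. By Lemmas~\ref{lem:key} and~\ref{lem:fk}(i), all the operators $U_{r,T}$ are therefore contractions of the same space $L^2(m_0)$. The positive operator $U_k=\sum_{r\in\cG}U_{r,T_k}$ is deterministic and has norm at most $|\cG|$. For $f\ge0$, Lemma~\ref{lem:fk}(ii) gives
\begin{align*}
\EE\bigl[\e^{Y_k}f(X(t_k))\bigm|\cF_{t_{k-1}}\bigr]\le(U_{\bar R_{k-1},T_k}f)(X(t_{k-1}))\le(U_kf)(X(t_{k-1})).
\end{align*}
The constant function $1$ belongs to $L^2(m_0)$, so iteration yields
\begin{align*}
\EE[\e^{Y_1+\dots+Y_n}]\le(U_1\cdots U_n1)(X(0))\le|\cG|^n\pi_0(X(0))^{-1/2}.
\end{align*}
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\sum_{k\le n}Y_k\le n\ln(2|\cG|)$ for all large $n$. Since $T_n\to\infty$, we have $n=o(t_n)$, and thus
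\begin{align}
\limsup_{n\to\infty}\frac1{t_n}\sum_{k\le n}Y_k\le0\qquad\text{with probability one.} \label{eq:upper}
\end{align}

\emph{Step 2: the effect of the feedback.} Call period $k$ \emph{$H$-congested} if there is an $i$ with $\bar R_{k-1,i}>0$ and $\hat\Pi_k(A_i)\ge H$. By (G2), no component of the parameter increases by more than $c_2a_k$ at update $k$. In an $H$-congested period the offending component is at least $\Delta$. Once $c_1Ha_k\le\Delta$, its increment is therefore at most $(c_2-c_1H)a_k$, in spite of the truncation. The sequence $y_n=\sum_iR_{n,i}+\sum_{k\le n}a_k$ thus satisfies $y_k-y_{k-1}\le c_3a_k$ for all $k$, and
\begin{align}
y_k-y_{k-1}\le a_k\bigl(c_3-c_1H\ind[k\text{ is $H$-congested}]\bigr) \label{eq:y}
\end{align}
for all large $k$.

Call $n$ a \emph{record} if $y_n\ge y_k$ for all $k\le n$. There are infinitely many records, because $y_n\to\infty$. We write $\limsup^*$ and $\liminf^*$ for limits along the records. Put $v_k=T_k/a_k$ and $v_0=0$. For a record $n$, summation by parts and (S3) give
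\begin{align*}
\sum_{k=1}^nv_k(y_k-y_{k-1})=\sum_{k=1}^n(v_k-v_{k-1})(y_n-y_{k-1})\ge0.
\end{align*}
Combining this with \eqref{eq:y}, we find for every $H>0$ that
\begin{align}
{\limsup}^*\ \frac1{t_n}\sum_{k\le n}T_k\ind[k\text{ is $H$-congested}]\le\frac{c_3}{c_1H}. \label{eq:fraction}
\end{align}
For $H=H_0$ the right-hand side equals $1/2$. If period $k$ is not $H_0$-congested, then $\bar R_{k-1}\cdot\hat\Pi_k(A)\le\ell H_0$, and Jensen's inequality gives $\hat\Pi_k(\e^{-\bar R_{k-1}\cdot A})\ge\vartheta$. Consequently
\begin{align}
{\liminf}^*\ \frac1{t_n}\sum_{k\le n}\int_{t_{k-1}}^{t_k}\e^{-\bar R_{k-1}\cdot A(X(t))}\,dt\ge\frac\vartheta2. \label{eq:gain}
\end{align}

\emph{Step 3: the terms $W_k$.} Fix an integer $H\ge1$, and let $\Lambda_k'=\Lambda(t_k-T_k/H,t_k]$. By (N1), we always have $W_k\le\ell c_A\Lambda_k$. Suppose that period $k$ is not $H$-congested. For each $i$ with $\bar R_{k-1,i}>0$, there is then a time in $(t_k-T_k/H,t_k]$ at which $A_i(X(t))\le H^2$. Since $A\ge0$, this gives $W_k\le\ell(H^2+c_A\Lambda_k')$.

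By \eqref{eq:poisson}, the variables $(\Lambda_k-2qT_k)^++(\Lambda_k'-2qT_k/H)^+$ have uniformly bounded second moments. They are independent, so by the strong law of large numbers their partial sums are almost surely $O(n)=o(t_n)$. Using \eqref{eq:fraction}, we obtain
\begin{align*}
{\limsup}^*\ \frac1{t_n}\sum_{k\le n}W_k\le2q\ell c_A\Bigl(\frac{c_3}{c_1H}+\frac1H\Bigr).
\end{align*}
The records do not depend on $H$. Letting $H\to\infty$ shows that the left-hand side is almost surely at most $0$.

\emph{Step 4: conclusion.} Consider the event that only finitely many periods $k$ with $\bar R_{k-1}\in K$ contain a visit to $o$. On this event, \eqref{eq:gain}, Step 3 and $\Lambda(0,t_n]/t_n\to q$ give, almost surely,
\begin{align*}
{\liminf}^*\ \frac1{t_n}\sum_{k\le n}Y_k\ge\theta\Bigl(\frac\vartheta2-\frac\vartheta4\Bigr)-2q\varepsilon=\frac{\theta\vartheta}8>0.
\end{align*}
By \eqref{eq:upper} the event has probability zero. So infinitely many periods $k$ with $R_{k-1}\in K'$ contain a visit to $o$.

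The probabilities $\PP_o^r[X(t)=o]$ are bounded away from zero for $r\in K'$ and $t\ge0$. Indeed, \eqref{eq:mix} applies for large $t$, and the lower bound $\e^{-qt}$ applies otherwise. Condition on the history up to the first visit to $o$ in each of the periods just found. The conditional Borel--Cantelli lemma shows that $X(t_k)=o$ and $R_{k-1}\in K'$ for infinitely many $k$.

Finally, choose $z$ with $K'\subset K_z$. If $R_{k-1}\in K'$ and $k$ is large, then the point $[R_{k-1}+c_2a_k(1,\dots,1)]^{\cR}$ lies in $K_{z+1}$. It dominates $R_k$ by (G2), so $R_k\in K_{z+1}$ as well. This proves Lemma~\ref{lem:rec} with $K^*=K_{z+1}$.

\subsubsection{Error bias}

We turn to Lemma~\ref{lem:cap}, with a new choice of constants. Let $u^*=\max_{K^*}u$. By \eqref{eq:barrier} we can choose $z$ with $\{u\le u^*+2\}\subset K_z$. Put $K=K_{z+1}$ and $G=\max_K|\nabla u|$. Take $h$ from Lemma~\ref{lem:stable} for this $K$, and let $\eta=\eta(h/(6q))$.

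Suppose that $X(t_N)=o$ and $R_N\in K^*$, where $N$ is so large that $a_n\le1$ for $n>N$. From now on all probabilities are conditional on $\cF_{t_N}$, and $\cF_s$ means $\cF_{t_N}$ when $s<t_N$. Constants do not depend on $N$, and all estimates are uniform in the history up to time $t_N$.

For $r\in K$, \eqref{eq:hardy} allows us to use Lemma~\ref{lem:fk}(i) with $V=h-\ind_{\{o\}}$ and $f=1$. This gives
\begin{align*}
\PP^r_o\Bigl[\int_0^j\ind[X(s)=o]\,ds\le1\Bigr]\le\e^{1-hj}\pi_r(o)^{-1/2}.
\end{align*}
Now use Lemma~\ref{lem:fk}(ii) with $\varepsilon=h/(6q)$. Paths with at most $2qj$ Poisson epochs cost a factor of at most $\e^{hj/2}$, and the other paths have probability at most $(\e/4)^{qj}$ by \eqref{eq:poisson}. Hence, at any stopping time $\sigma$ with $X(\sigma)=o$ and $R(\sigma)\in K$,
\begin{align}
\PP\Bigl[\int_\sigma^{\sigma+j}\ind[X(s)=o]\,ds\le1,\ \sup_{\sigma\le s<\sigma+j}|R(s)-R(\sigma)|\le\eta\Bigm|\cF_\sigma\Bigr]\le C\e^{-cj}. \label{eq:excursion}
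\end{align}

To apply this bound, we stop when the parameter leaves $K$ or moves too far during one excursion from $o$. Define
\begin{align*}
D_n&=\sum_{k=N+1}^n|R_k-R_{k-1}|\,\ind[t_k\ge t_n-\alpha(t_n)-1],\\
\zeta&=\inf\{t_n:\ n>N,\ R_n\notin K\text{ or }D_n>\eta\},
\end{align*}
and let $\cC_N=\{\zeta=\infty\}$. We claim that for $t\ge t_N$ and integers $j\ge0$,
\begin{align}
\PP\bigl[\lfloor\alpha(t)\rfloor=j,\ t\le\zeta\bigm|\cF_{t-j-1}\bigr]\le C\e^{-cj}. \label{eq:age}
\end{align}
We may assume $j\ge1$. Let $\sigma$ be the first time from $\max\{t-j-1,t_N\}$ onward at which $X=o$. On the event in question,
\begin{align*}
\sigma\le t-\alpha(t)\le t-j\le\sigma+1.
\end{align*}
So $R(\sigma)\in K$, and $X$ spends at most one time unit in $o$ during $[\sigma,t]$. Let $t_n$ be the last update time strictly before $t$. Then $t_n<\zeta$, so $D_n\le\eta$. As $s-\alpha(s)$ is nondecreasing in $s$, every update in $(\sigma,t)$ is counted in $D_n$. Thus \eqref{eq:excursion} applies and proves \eqref{eq:age}. This already gives the last assertion of Lemma~\ref{lem:cap}.

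For $n>N$, let $\xi_n=|g(\hat\Pi_n,R_{n-1})-\nabla u(R_{n-1})|$ if $t_n\le\zeta$, and let $\xi_n=0$ otherwise. We split this error according to the last visit to $o$ before period $n$:
\begin{align*}
B_{n,j}=\{\lfloor\alpha(t_{n-1})\rfloor=j,\ t_n\le\zeta\},\qquad\xi_{n,j}=\xi_n\ind_{B_{n,j}},\qquad\cF_{n,j}=\cF_{t_{n-1}-j-2}.
\end{align*}
Note that $B_{n,j}\in\cF_{t_{n-1}}$.

Let $t\in[t_{n-1},t_n]$. On $B_{n,j}$, the integer $i=\lfloor\alpha(t)\rfloor$ satisfies $t-i-1>t_{n-1}-j-2$. Moreover,
\begin{align*}
|A(X(t))|\le|A(o)|+c_A\Lambda(\max\{t-i-1,t_N\},t].
\end{align*}
For every $l\ge1$, the Cauchy--Schwarz inequality and \eqref{eq:age} therefore give
\begin{align*}
\EE\bigl[w(X(t))^l\ind_{B_{n,j}}\bigm|\cF_{n,j}\bigr]\le C_l\sum_{i\ge0}(i+1)^{\beta l}\e^{-ci/2}<\infty.
\end{align*}
By (G1) and Jensen's inequality, each conditional moment of $\xi_{n,j}$ is bounded uniformly in $n$ and $j$. Since $\PP[B_{n,j}\mid\cF_{n,j}]\le C\e^{-cj}$, another application of Cauchy--Schwarz yields, with new constants,
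\begin{align}
\EE[\xi_{n,j}^l\mid\cF_{n,j}]\le C_l\e^{-cj},\qquad\EE[\xi_n^l]\le C_l. \label{eq:moments}
\end{align}

Next fix $j$ and $\delta>0$. By (C), there is a finite $F$ such that $\PP[B_{n,j},\ X(t_{n-1})\notin F\mid\cF_{n,j}]\le\delta$. By \eqref{eq:consistent}, it follows that $\PP[\xi_{n,j}>\delta\mid\cF_{n,j}]\le2\delta$ once $T_n$ exceeds a threshold depending only on $j$ and $\delta$. In that case $\EE[\xi_{n,j}\mid\cF_{n,j}]\le\delta+C\sqrt\delta$ by \eqref{eq:moments}. Summing over $j$, with \eqref{eq:moments} as dominating bound, we obtain a bounded deterministic function $\psi$ such that
\begin{align}
\sum_{j\ge0}\EE[\xi_{n,j}\mid\cF_{n,j}]\le\psi(T_n),\qquad\lim_{T\to\infty}\psi(T)=0. \label{eq:bias}
\end{align}

\subsubsection{Zero-mean noise}

Partition $\{N+1,N+2,\dots\}$ into consecutive blocks $I_1,I_2,\dots$, on each of which the step sizes sum to a number in $[1,2]$. Put $\Xi_l=\sum_{n\in I_l}a_n\xi_n$. We will show that
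\begin{align}
\lim_{l\to\infty}\Xi_l=0\ \text{ almost surely},\qquad\sup_l\Xi_l\to0\ \text{ in probability as }N\to\infty. \label{eq:blocks}
\end{align}

Call period $n$ \emph{long} if $T_n\ge1$, and \emph{short} otherwise. By \eqref{eq:moments} and (S2),
\begin{align}
\EE\Bigl[\sum_{n>N\text{ short}}a_n(G+\xi_n)\Bigr]\le C\sum_{n>N}a_n\ind[T_n\le1], \label{eq:short}
\end{align}
which is finite and tends to zero as $N\to\infty$.

For long periods we use $\xi_n\le\psi(T_n)+\sum_jM_{n,j}$, where $M_{n,j}=\xi_{n,j}-\EE[\xi_{n,j}\mid\cF_{n,j}]$. For every block $I$ and every $L$,
\begin{align*}
\sum_{n\in I}a_n\psi(T_n)\le2\sup_{T>L}\psi(T)+C\sum_{n\ge\min I}a_n\ind[T_n\le L].
\end{align*}
By \eqref{eq:bias} and (S2), the left-hand side tends to zero as $\min I\to\infty$.

For fixed $j$, number the long periods consecutively and divide them into residue classes modulo $j+3$. Successive members $n'<n$ of one class satisfy $t_{n'}\le t_{n-1}-j-2$, so along each class the $M_{n,j}$ are martingale differences. For martingale differences $d_n$, the inequalities of Burkholder \cite{HH} and Minkowski give $\|\sum_nd_n\|_{2p}\le C(\sum_n\|d_n\|_{2p}^2)^{1/2}$, where $\|\cdot\|_p$ is the $L^p(\PP)$ norm. With \eqref{eq:moments} we obtain
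\begin{align*}
\Bigl\|\sum_{n\in I\text{ long}}a_n\sum_jM_{n,j}\Bigr\|_{2p}\le C\sum_j(j+3)\e^{-cj/(2p)}\Bigl(\sum_{n\in I}a_n^2\Bigr)^{1/2}\le C\max_{n\in I}a_n^{1/2}.
\end{align*}
The $2p$-th moments of these block sums thus add up to at most $C\sum_{n>N}a_n^p$. By (S1), this is finite and tends to zero as $N\to\infty$. The three estimates together prove \eqref{eq:blocks}.

We also need to control $D_n$. For $t_k\le\zeta$ we have $|R_k-R_{k-1}|\le a_k(G+\xi_k)$, so the contribution of the short periods is covered by \eqref{eq:short}. For $t_n\le\zeta$, the long periods contribute at most
\begin{align*}
D_n'=\sum_{N<k\le n,\ k\text{ long}}a_k(G+\xi_k)\,\ind[\alpha(t_n)\ge t_n-t_k-1,\ t_n\le\zeta].
\end{align*}
If $n$ is short then $D_n'\le D_{n-1}'$, so only long $n$ matter. Cauchy--Schwarz, \eqref{eq:age} and \eqref{eq:moments} give
\begin{align*}
\|D_n'\|_p\le C\sum_{N<k\le n,\ k\text{ long}}a_k\e^{-c(t_n-t_k)}.
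\end{align*}
The ends of long periods are at least one time unit apart. Young's convolution inequality therefore gives $\sum_{n\text{ long}}\EE[(D_n')^p]\le C\sum_{k>N}a_k^p$. We conclude that
\begin{align}
\PP[D_n>\eta\text{ for some $n$ with }t_n\le\zeta]\to0\qquad\text{as }N\to\infty. \label{eq:D}
\end{align}

\subsubsection{Descent}

Let $\omega$ be the modulus of continuity of $\nabla u$ on $K$, and put
\begin{align*}
\varphi(r)=\bigl|r-[r-\nabla u(r)]^{\cR}\bigr|^2,\qquad E_n=Ga_n\bigl(\omega(Ga_n)+\xi_n\bigr).
\end{align*}
Suppose that $t_n\le\zeta$, that $R_{n-1}\in K_z$, and that
\begin{align}
a_n(G+\xi_n)<\operatorname{dist}(K_z,\cR\setminus K). \label{eq:small}
\end{align}
The exact step $r'=[R_{n-1}-a_n\nabla u(R_{n-1})]^{\cR}$ satisfies $|r'-R_{n-1}|\le Ga_n$ and $|R_n-r'|\le a_n\xi_n$. So $r'$ and $R_n$ lie in the convex set $K$. Since $a_n\le1$, inspection of each component gives $\nabla u(R_{n-1})\cdot(r'-R_{n-1})\le-a_n\varphi(R_{n-1})$. The mean value theorem then yields
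\begin{align}
u(R_n)\le u(R_{n-1})-a_n\varphi(R_{n-1})+E_n. \label{eq:descent}
\end{align}

Let $v>\min u$. By (G3) and compactness, there is $\gamma_v\in(0,1/3]$ with $\varphi\ge\gamma_v$ on $K\cap\{u\ge v\}$. Consider a range of indices on which \eqref{eq:descent} holds, and suppose that the $E_n$ sum to at most $\delta<\gamma_v$ on each block that meets this range. An interval $J$ in the range consists of at most $\sum_{n\in J}a_n$ full blocks and at most two partial blocks, so
\begin{align}
\sum_{n\in J}(E_n-\gamma_va_n)\le2\delta-(\gamma_v-\delta)\sum_{n\in J}a_n. \label{eq:interval}
\end{align}
Sum \eqref{eq:descent} over a stretch on which $u(R_{n-1})\ge v$, and note that a single step raises $u$ by at most $\delta$. Then \eqref{eq:interval} has two consequences.
\begin{itemize}
\item[(a)] Once $u(R_n)<v$, the later values in the range are at most $v+3\delta$.
\item[(b)] If the range is infinite, then $u(R_n)<v$ for some $n$ in it.
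\end{itemize}

First take $v=u^*+1$ and $\delta=\gamma_v/2$. By \eqref{eq:blocks}, with probability tending to one as $N\to\infty$, condition \eqref{eq:small} holds for all $n>N$ and all block sums of $E_n$ are at most $\delta$. As $u(R_N)<v$, induction and (a) then show that $u(R_n)\le u^*+2$, and hence $R_n\in K_z$, for every $n\ge N$ with $t_n\le\zeta$. On this event $\zeta$ is not caused by an exit from $K$. In view of \eqref{eq:D}, we conclude that $\PP[\cC_N]\to1$.

It remains to prove convergence. Shrink $\cC_N$ by intersecting it with the event of the previous paragraph and with $\{\Xi_l\to0\}$. Its probability still tends to one, and on it \eqref{eq:descent} holds for all $n>N$ while the block sums of $E_n$ tend to zero. Applying (b) and (a) from a sufficiently late block gives $\limsup_nu(R_n)\le v+3\delta$, for all $v>\min u$ and all $0<\delta<\gamma_v$. Hence $u(R_n)\to\min u$. This proves Lemma~\ref{lem:cap}, and with it Theorem~\ref{thm:main}.

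\section{Conclusions}

The online gradient algorithm of \cite{SBL} can be run on an open product-form network without knowledge of the stability region. If the gradient estimate penalizes congestion and each stable parameter has a spectral gap, then one stable point in the parameter range suffices for almost sure convergence to the optimum. Besides supplying the gradient, the product form makes the dynamics at stable and unstable parameters comparable in a single Hilbert space.

The proof gives no useful bound on the time needed to leave the unstable region, or on the backlog accumulated in the meantime. It also relies on bounded transition rates and growing observation periods. Quantitative bounds, infinite-server stations, and periods of fixed length for the log-likelihood objective are natural subjects for further work.

\appendices
\section{Remaining proofs}

\subsection{Proof of Lemma \ref{lem:whittle}}
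\label{app:whittle}

In both models the ratios $\Phi(x-\uv_i)/\Phi(x)$ are bounded, so (N1) and (N2) hold. Put $\uv_0=0$, $\lambda_0p_{0j}=\nu_j$ and $p_{00}=0$. For distinct $i,j\in\{0,\dots,d\}$,
\begin{align}
m_r(y+\uv_i)Q_r(y+\uv_i,y+\uv_j)=m_r(y)\lambda_ip_{ij}. \label{eq:flow}
\end{align}
For each $y$ these flows balance by the traffic equations. Hence $m_rQ_r=0$, whether or not $m_r$ is summable.

Let $\varrho$ be the maximal load appearing in the statement, and suppose first that $\varrho\ge1$. For a Jackson network, one factor of $Z(r)$ diverges. Under balanced fairness, \eqref{eq:bf} reads
\begin{align}
m_r(x)=\max_l\sum_{i\in J_l}\frac{\rho_i}{C_l}\,m_r(x-\uv_i). \label{eq:bf2}
\end{align}
Keeping only a most heavily loaded link shows that the mass of $\{x:\sum_ix_i=k\}$ is nondecreasing in $k$. So again $Z(r)=\infty$.

Now let $\varrho<1$. We can assign to each $x\ne0$ a predecessor $\tau(x)\in\Omega$ of the form $x-\uv_i$, in such a way that
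\begin{align}
m_r(x)\le C\varrho^km_r(\tau^k(x)),\qquad1\le k\le\textstyle\sum_ix_i. \label{eq:tree}
\end{align}
For Jackson networks any choice works, with $C=\prod_is_i^{s_i}/s_i!$. Under balanced fairness, choose a predecessor of maximal mass and use \eqref{eq:bf2}. Taking $k=\sum_ix_i$ shows that $Z(r)<\infty$.

For the Poincar\'e inequality we use the path method \cite{DS}. Let $f^\sharp(y)=\max_i|f(y+\uv_i)-f(y)|$. By Cauchy--Schwarz, $(f(x)-f(0))^2\le2\sum_kk^2f^\sharp(\tau^k(x))^2$. At most $(k+1)^d$ states $x$ have $\tau^k(x)=y$, so \eqref{eq:tree} gives
\begin{align*}
Z(r)\mathrm{Var}_{\pi_r}(f)\le m_r\bigl((f-f(0))^2\bigr)\le C\sum_{k\ge1}k^2(k+1)^d\varrho^k\sum_ym_r(y)f^\sharp(y)^2.
\end{align*}
Following a route from each queue to the exit shows that
\begin{align*}
f^\sharp(y)^2\le C\sum_{i,j=0}^d\lambda_ip_{ij}\bigl(f(y+\uv_i)-f(y+\uv_j)\bigr)^2.
\end{align*}
By \eqref{eq:flow}, $\sum_ym_r(y)f^\sharp(y)^2\le C\cD_r(f)$, and (N3) follows. \hfill$\Box$

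\subsection{Proof of Lemma \ref{lem:stable}}
\label{app:stable}

The function $Z$ is convex, nondecreasing because $A\ge0$, and lower semicontinuous by Fatou's lemma. Hence $\cS$ is convex and contains $0$, and the sets $K_z$ are compact and convex.

Fix $r\in\cS$. Since $\pi_r(o)(f(o)-\pi_r(f))^2\le\mathrm{Var}_{\pi_r}(f)$, we have
\begin{align*}
\pi_r(f^2)\le\bigl(1+2/\pi_r(o)\bigr)\mathrm{Var}_{\pi_r}(f)+2f(o)^2.
\end{align*}
With (N3), this gives \eqref{eq:hardy} at $r$ for some $h=h(r)>0$.

Exponential moments follow by a standard argument \cite{AS}. The function $f=\min\{\e^{\theta|A|/2},M\}$ satisfies $\cD_r(f)\le\frac q2(\e^{\theta c_A/2}-1)^2m_r(f^2)$, which is at most $\frac h2m_r(f^2)$ for small $\theta>0$. Substituting this in \eqref{eq:hardy} and letting $M\to\infty$ shows that $m_r(\e^{\theta|A|})<\infty$. For $|r'-r|\le\theta/2$ we have $m_{r'}\le m_r\e^{\theta|A|/2}$. So $\cS$ is relatively open, $Z$ may be differentiated term by term, and for compact $K\subset\cS$,
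\begin{align}
\sum_yw(y)\sup_{r\in K}\pi_r(y)<\infty,\qquad\inf_{r\in K}\pi_r(x)>0\quad\text{for each }x. \label{eq:tails}
\end{align}

We next show that $h$ can be chosen locally constant. Let $r'$ be so close to $r$ that $Q_r\le2Q_{r'}$ off the diagonal and that $\chi=\e^{c_A|r'-r|/2}-1$ satisfies $2q\chi^2\le h/2$. For $f\in L^2(m_{r'})$ put $\tilde f=f\e^{(r'-r)\cdot A/2}$, so that $m_r\tilde f^2=m_{r'}f^2$ pointwise. For each possible transition from $x$ to $y$,
\begin{align*}
m_r(x)\bigl(\tilde f(y)-\tilde f(x)\bigr)^2\le2m_{r'}(x)\bigl((f(y)-f(x))^2+\chi^2f(y)^2\bigr).
\end{align*}
Using the invariance of $m_{r'}$, we get $\cD_r(\tilde f)\le4\cD_{r'}(f)+2q\chi^2m_{r'}(f^2)$. Inequality \eqref{eq:hardy} for $\tilde f$ at $r$ thus implies \eqref{eq:hardy} for $f$ at $r'$, with constant $h/8$. A finite cover gives one constant $h$ for all of $K$.

Applying \eqref{eq:hardy} to $f-f(o)$ gives the Poincar\'e inequality with constant $1/h$. By identity \eqref{eq:form} below, it follows that $\mathrm{Var}_{\pi_r}(\e^{tQ_r}f)\le\e^{-2ht}\mathrm{Var}_{\pi_r}(f)$. Taking $f=\ind_{\{y\}}$ proves \eqref{eq:mix}. It also shows that, for the stationary process, $\hat\Pi(y)$ has variance at most $2/(hT)$. In stationarity we therefore have
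\begin{align*}
\EE\Bigl[\sum_yw(y)|\hat\Pi(y)-\pi_r(y)|\Bigr]\le\sum_yw(y)\min\Bigl\{\sqrt{2/(hT)},\ 2\sup_{r\in K}\pi_r(y)\Bigr\}.
\end{align*}
By \eqref{eq:tails} and dominated convergence, the right-hand side tends to zero. Probabilities under $\PP^r_x$ are at most $1/\pi_r(x)$ times the stationary ones, so \eqref{eq:consistent} follows from (G1). \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:fk}}
\label{app:fk}

Part (i) is the argument of \cite{Wu}, which does not need $m_r$ to be finite. The stochastic matrix $I+Q_r/q$ leaves $m_r$ invariant, so it is a contraction of $L^2(m_r)$ and $Q_r$ is a bounded operator. Expanding the square and using invariance gives
\begin{align}
\cD_r(f)=-m_r(f\,Q_rf). \label{eq:form}
\end{align}
By the Feynman--Kac formula, the map in (i) sends $f$ to $f_t=\e^{t(Q_r+V)}f$. The claim follows from
\begin{align*}
\frac{d}{dt}m_r(f_t^2)=2\bigl(m_r(Vf_t^2)-\cD_r(f_t)\bigr)\le0.
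\end{align*}

For (ii), condition on $\cF_\sigma$. The parameters used after time $\sigma$ are then functions of the path of $X$. A path through the states $x_0,\dots,x_J$, with jump times $s_1<\dots<s_J$, has density
\begin{align*}
\prod_{k=1}^JQ_{R(s_k-)}(x_{k-1},x_k)\,\exp\Bigl(\int_\sigma^{\sigma+t}Q_{R(s)}(X(s),X(s))\,ds\Bigr).
\end{align*}
On $B$, condition (N2) gives $Q_{R(s)}(x,y)\le\e^\varepsilon Q_r(x,y)$ for $x\ne y$, and $Q_{R(s)}(x,x)\le Q_r(x,x)+\varepsilon q$. The density is thus at most $\e^{\varepsilon(J+qt)}$ times the density under $\PP^r_{X(\sigma)}$. Since $J\le\Lambda(\sigma,\sigma+t]$, the claim follows. \hfill$\Box$

\end{document}
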